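\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par}

\newcommand{\thetaml}{\widehat{\theta}_{\mathrm{ML}}}
\newcommand{\thetaeb}{\widehat{\theta}_{\mathrm{EB}}}
\newcommand{\thetamix}{\widehat{\theta}_{\mathrm{mix}}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Negative Weights in Mixed Empirical Bayes Estimation:\\
An Exact Criterion for Dominating Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

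\begin{abstract}
A kernel-based empirical Bayes (EB) estimator can have larger mean squared
error than maximum likelihood (ML). Chen and Zheng guard against this by
mixing the two with a data-driven weight in $[0,1]$. We ask what is lost by
excluding negative weights. Let $\lambda_1\ge\dots\ge\lambda_n$ be the
eigenvalues of $(\Phi^\top\Phi)^{-2}K^{-1}$, where $\Phi$ is the regression
matrix and $K$ is the kernel. We prove that some real-valued weight makes the
mixture dominate ML if and only if $\lambda_k<\lambda_{k+1}+\dots+\lambda_n$
for at least one $k$. The result is exact at every sample size and covers all
measurable weights. When $K$ commutes with $\Phi^\top\Phi$, nonnegative
weights succeed if and only if the inequality holds at $k=1$, which is the
classical trace condition. Arbitrarily small negative weights thus raise the
eigenvalue ratio below which domination is guaranteed from $n-1$ to $2^{n-2}$.
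As a special case, we determine when a data-dependent scalar multiple of a
heteroscedastic normal vector can dominate the vector itself.
\end{abstract}

\begin{IEEEkeywords}
Empirical Bayes, minimax estimation, negative weights, regularized system
identification, Stein effect.
\end{IEEEkeywords}

\section{Introduction}

Kernel-based regularization with an estimated hyperparameter is a standard
method for impulse response estimation \cite{pillonetto2022}. It loses to
maximum likelihood (ML) for some true systems, as the second-order analysis of
the excess mean squared error (XMSE) makes precise \cite{ju2026xmse}. Chen and
Zheng \cite{chen2026} therefore replace the empirical Bayes (EB) estimator by
\[
  \thetamix(\omega)=\thetaml+\omega\,(\thetaeb-\thetaml),
\]
where $\omega$ is estimated from the data and projected onto $[0,1]$. They
regard the projection as part of the safeguard, since it discards a harmful
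correction instead of reversing it, and they leave extrapolated weights
unstudied.

A complete safeguard would be no worse than ML for every true parameter and
better for some. For which kernels and inputs does such a weight exist, and
does the projection change the answer? We show that it does. There are
problems in which the mixture can dominate ML, but only by sometimes reversing
the EB correction.

Our contributions are the following.
\begin{enumerate}
  \item We construct a dominating weight whenever some eigenvalue of
  $(\Phi^\top\Phi)^{-2}K^{-1}$, in decreasing order, is smaller than the sum
  of those that follow it. The weight can be confined to any interval
  $[-\tau,\tau]$.
  \item We prove the converse, including all cases of equality. If there is no
  such eigenvalue, every nonzero measurable weight loses to ML somewhere.
  Both directions hold for every design and positive definite kernel, and for
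  the one-step, marginal-likelihood, and Stein's unbiased risk estimate (SURE)
  scale rules.
  \item We show that for nonnegative weights only the inequality for the
  largest eigenvalue counts, provided that the hyperparameter is frozen or the
  kernel commutes with $\Phi^\top\Phi$. Between the two thresholds, projection
  onto $[0,1]$ turns every dominating rule into one that loses to ML
  somewhere.
  \item We apply the criterion to heteroscedastic normal means and to ridge
  regularization with a high-pass input. In the latter example, nonnegative
  weights fail at every model order, and real weights succeed exactly from
  order seven on.
\end{enumerate}

\section{Related Work}

For $n\ge3$, ML is inadmissible \cite{james1961}, and a suitably chosen
shrinkage direction improves on it for any covariance \cite{berger1976}. When
the direction is prescribed, the known results involve a trace condition. For
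$X\sim\mathcal N(\theta,W)$, Bock \cite{bock1975} and Brown \cite{brown1975}
showed that an estimator $h(X^\top W^{-1}X)X$ dominating $X$ exists exactly
when $\Tr W>2\lambda_{\max}(W)$. Tan \cite{tan2015} reviews this result and
treats general linear directions. Casella \cite{casella1980} gives necessary
and sufficient minimaxity conditions within a class of adaptive ridge rules,
and Hansen \cite{hansen2016} uses a trace condition to combine restricted and
unrestricted estimators. The case $k=1$ of our existence theorem is a version
of this classical sufficiency result. The necessity results just cited restrict
the form of the data-dependent factor. We remove that restriction and find that
the trace condition is then no longer necessary.

Our question comes from the projected weight of \cite{chen2026}, whose
dominance guarantee concerns an oracle weight at the XMSE scale. Other
XMSE-based constructions match the EB estimator without estimating a
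hyperparameter \cite{ju2025biased,ju2026robust}, and \cite{mu2024when} studies
when regularization cannot improve on least squares. Negative ridge penalties
\cite{kobak2020} and negative mixing weights \cite{dang2026} are known to be
optimal for particular data distributions. Here the negative values are needed
for a guarantee over all parameters. Our impossibility proofs use Blyth's
method \cite{blyth1951} in the energy form associated with Brown
\cite{brown1971}, and our existence proof uses a separation argument in the
tradition of Stein \cite{stein1955}. The new ingredients are a sign-changing
weight and a nested family of priors adapted to the flow of the EB correction.

\section{Problem Setup}

We observe
\[
  Y=\Phi\theta+E,\qquad E\sim\mathcal N(0,\sigma^2I_N),
\]
with $\sigma^2$ known and $\Phi\in\R^{N\times n}$ fixed and of rank $n$. Thus
\[
  X=\thetaml\sim\mathcal N(\theta,W),\qquad W=\sigma^2(\Phi^\top\Phi)^{-1}.
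\]
The risk is $\mse(\widehat\theta)=\E|\widehat\theta-\theta|^2$, where
$|\cdot|$ is the Euclidean norm. The base estimator is
\[
  \thetaeb=X-W\{\widehat P(X)+W\}^{-1}X,
\]
which equals $[\Phi^\top\Phi+\sigma^2\widehat P^{-1}]^{-1}\Phi^\top Y$ when
$\widehat P\succ0$.

\begin{assumption}[Base estimator]
\label{ass:base}
One of the following holds.
\begin{enumerate}
  \item[(T)] (tuned scale) $\widehat P(x)=\widehat\eta(x)K$, where $K\succ0$
  and $\widehat\eta\ge0$ is measurable and locally bounded. Outside some ball,
  $\widehat\eta(x)=|x|^2\zeta(x/|x|,1/|x|)$, with $\zeta$ smooth and positive
  on $\mathbb S^{n-1}\times[0,t_0]$ for some $t_0>0$.
  \item[(F)] (frozen hyperparameter) $\widehat P(x)=P$ for a fixed
  $P\succeq0$.
\end{enumerate}
\end{assumption}

\begin{remark}[Scale rules that are covered]
The two one-step rules of \cite{chen2026} are positive definite quadratic
forms, so they satisfy (T). So do the minimizers over $\eta\ge0$ of the scaled
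marginal-likelihood and SURE criteria of \cite{ju2026xmse},
\[
  x^\top S^{-1}x+\alpha\log\det S,\qquad
  x^\top S^{-1}WS^{-1}x-2\alpha\Tr(WS^{-1}),
\]
where $S=\eta K+W$ and $\alpha>0$. For bounded $x$ both criteria increase for
large $\eta$, which gives local boundedness. Now put $x=e/t$ and
$\eta=\zeta/t^2$ with $|e|=1$. Up to terms and factors free of $\zeta$, this
replaces $(x,S)$ by $(e,\zeta K+t^2W)$. The last matrix is comparable to
$(\zeta+t^2)I$, so for small $t$ the minimizers stay in a compact subset of
$(0,\infty)$. At $t=0$ the criteria have the forms $a/\zeta+b\log\zeta$ and
$a/\zeta^2-b/\zeta$ with $a,b>0$. Each has a unique nondegenerate minimum, and
the implicit function theorem gives (T).
\end{remark}

Assumption~\ref{ass:base} is in force throughout. We write
$\br{x}=(1+|x|^2)^{1/2}$ and use $\br{x+y}\le\sqrt2\br{x}\br{y}$ without
comment. The $\mathcal N(0,V)$ density is $\varphi_V$. Positive constants $c,C$
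may change from line to line, and $f\asymp h$ means $ch\le f\le Ch$.

\section{Mixed Estimator with a Real Weight}

A \emph{weight} is any real measurable function $\omega$ of the data. Put
\[
  D_\omega(\theta)=\mse(\thetamix(\omega))-\mse(\thetaml).
\]
The weight is \emph{safe} if $D_\omega\le0$ on $\R^n$, and \emph{dominating} if
in addition $D_\omega<0$ somewhere. Replacing a safe weight by
$\E[\omega\mid X]$ preserves nonnegativity and lowers the risk by
$\E\{\operatorname{Var}(\omega\mid X)|\thetaeb-X|^2\}$. If the new weight is
zero, safety forces the original one to be zero almost surely. We may therefore
take $\omega=\omega(X)$.

Define
\[
  A=W^2K^{-1}\ \text{ in case (T)},\qquad
  A=W^2(P+W)^{-1}\ \text{ in case (F)}.
\]
As a product of two positive definite matrices, $A$ is diagonalizable with
eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Let
\[
  \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad
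  T=\Tr\Lambda,\qquad
  a_k=\frac{\lambda_{k+1}+\dots+\lambda_n}{\lambda_k},
\]
with $a_n=0$. The trace condition $T>2\lambda_1$ reads $a_1>1$. We call the
spectrum \emph{superincreasing} if $a_k\le1$ for every $k$.

\begin{lemma}[Canonical form]
\label{lem:canonical}
Let $g=\omega/(1+\widehat\eta)$ in case (T) and $g=\omega$ in case (F). There
are linear coordinates in which $X\sim\mathcal N(\theta,V)$ with
$0\prec V\preceq I$ and, for every weight of finite risk,
\begin{equation}
\label{eq:risk}
  D_\omega=\varphi_V*\{\beta g^2-2\dv(gv)\}.
\end{equation}
Here the divergence acts on $\varphi_V$ by integration by parts. The function
$\beta$ and the vector field $v$ do not depend on $\omega$. With
$L=v\cdot\nabla$, they satisfy:
\begin{enumerate}
  \item[(i)] $\beta(x)\asymp|x|^2$ and $|v(x)|\le C|x|$;
  \item[(ii)] $v(x)=\Lambda x+r(x)$, where $|r(x)|\le C\br{x}^{-1}$, and
  outside a ball $r$ is smooth with $|\nabla^jr|\le C_j|x|^{-1-j}$;
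  \item[(iii)] $LU\ge c|x|^2$ for a positive definite quadratic form $U$;
  \item[(iv)] $r=0$ in case (F), and $v_1(x)/x_1\ge c$ for $x_1\ne0$ if (F)
  holds or $KW=WK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G(x)=(1+\widehat\eta)(\widehat\eta K+W)^{-1}$ in case (T) and
$G=(P+W)^{-1}$ in case (F). Then $cI\preceq G\preceq CI$ and
$\thetamix=X-g(X)WG(X)X$. Expand the squared error and use
$(x-\theta)\varphi_W(x-\theta)=-W\nabla_x\varphi_W(x-\theta)$, as in
\cite{stein1981}. This gives \eqref{eq:risk} in the original coordinates, with
$V=W$, $\beta=|WGx|^2$, and $v=W^2Gx$. Item (i) follows. Item (iii) holds for
$U=x^\top W^{-2}x$, because $LU=2x^\top Gx$.

In case (T), $G=(1+t)(K+tW)^{-1}$ with $t=1/\widehat\eta(x)$, and
$|\nabla^jt|\le C_j|x|^{-2-j}$ outside a ball. Hence $v-Ax$ obeys the bounds
in (ii). Formula \eqref{eq:risk} keeps its form under a linear change of
coordinates, with $\beta$ transformed as a scalar and $v$ as a vector field.
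Choose coordinates that diagonalize $A$, and scale them so that $V\preceq I$.
If $KW=WK$, use a common eigenbasis. Then $W^2G(x)$ is diagonal, which gives
(iv).
\end{proof}

\section{Main Results}

We work in the coordinates of Lemma~\ref{lem:canonical}.
Theorem~\ref{thm:exist} constructs a dominating weight when the spectrum is not
superincreasing, and Theorem~\ref{thm:converse} shows that none exists
otherwise. Theorem~\ref{thm:nonnegative} treats nonnegative weights.
Corollary~\ref{cor:regimes} collects the resulting three regimes.

\begin{theorem}[Existence of a dominating weight]
\label{thm:exist}
Suppose that $a_k>1$ for some $k$. For every $\tau>0$ there is a weight with
$|\omega|\le\tau$ and $D_\omega(\theta)<0$ for all $\theta\in\R^n$. If $a_1>1$,
this weight can be chosen nonnegative.
\end{theorem}

\begin{proof}
Write $x=(y,z)$ with $y=(x_1,\dots,x_{k-1})$ and $z=(x_k,\dots,x_n)$, and split
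$\Lambda$ into the blocks $\Lambda_y,\Lambda_z$. Put
\[
  \Gamma=\lambda_k(a_k-1)>0,\qquad q=\frac{2(T+1)}{\lambda_n},\qquad
  w=\br{z}^{-2},\qquad p=\br{y}^{-q}w .
\]
Then $\br{x}^2p\le1$ and $\varphi_V*p\asymp p$. Also $\int p=\infty$, because
$a_k>1$ forces $z$ to have at least three coordinates. It suffices to find $g$
with
\begin{equation}
\label{eq:goal}
  |g|\le Cp,\qquad \varphi_V*\dv(gv)\ge cp .
\end{equation}
Indeed, by \eqref{eq:risk} the multiple $sg$ has excess risk at most
$(Cs^2-2cs)p$, and its weight is bounded by $Cs$. A small $s>0$ then gives the
claim.

\emph{Step 1: the linear field.} We first find $g_0$ with $|g_0|\le Cp$ and
\begin{equation}
\label{eq:linear}
  \varphi_V*\dv(g_0\Lambda x)\ge c_0p,\qquad c_0>0.
\end{equation}
Direct differentiation gives $\dv_z(w\Lambda_zz)\ge\Gamma w$. If $k=1$, take
$g_0=p=w$. If $k>1$, let $h_t$ be the uniform probability density on
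$\{|y|\le t\}$, $0<t\le1$, and take
\begin{equation}
\label{eq:explicit}
  g_0(y,z)=\frac{h_t(y)-\varepsilon\br{y}^{-q}}{1+|z|^2}.
\end{equation}
We have $\dv(p\Lambda x)\le p\,(T-q\lambda_n|y|^2/\br{y}^2)$, which is at most
$-p$ for $|y|\ge1$. Therefore, as distributions,
\[
  \dv(g_0\Lambda x)\ge
  \Gamma h_tw
  +\varepsilon\bigl\{p-(T+1)1_{\{|y|\le1\}}w\bigr\}
  +\dv_y(h_tw\Lambda_yy).
\]
Convolve each term with $\varphi_V$. The expression in braces becomes at least
$cp-Ce^{-c|y|^2}w$. For a suitable $R$, this is at least $c'p$ on $|y|>R$ and
at least $-Cw$ on $|y|\le R$. The first term stays nonnegative and becomes at
least $c_Rw$ on $|y|\le R$, uniformly in $t$. In the last term we move the
derivative to $\varphi_V$ and use $|y|\le t$ on the support of $h_t$. Its
absolute value becomes at most $Cte^{-c|y|^2}w\le Ctp$. Choosing first
$\varepsilon$ and then $t$ small proves \eqref{eq:linear}. In case (F) the
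proof is complete.

\emph{Step 2: a monotonicity property.} We claim that if $m$ is smooth and
$Lm\ge0$ almost everywhere, then $m(x_0)\ge m(0)$ for every $x_0$. For $M>0$,
let $x_*$ minimize $U+M(m-m(x_0))_+^2$. Then
$\nabla U(x_*)+b\nabla m(x_*)=0$ for some $b\ge0$. Since $v$ is locally
bounded, $LU+bLm\to0$ as $x\to x_*$. But $LU+bLm\ge c|x|^2$ almost everywhere,
so $x_*=0$. Hence $M(m(0)-m(x_0))_+^2\le U(x_0)$ for all $M$, which proves the
claim.

\emph{Step 3: the remainder $r$.} In $C_0(\R^n)$, consider the convex cone of
functions
\[
  p^{-1}\varphi_V*\dv(g_1v)-u,
\]
where $g_1\ge0$ is bounded and measurable with compact support and
$0\le u\in C_0(\R^n)$. This cone is dense. Otherwise, the Hahn--Banach and
Riesz theorems give a nonzero finite measure $\mu$ whose integral is
nonpositive on the cone. Taking $g_1=0$ shows that $\mu\ge0$. The function
$m=\varphi_V*(\mu/p)$ is then smooth and positive. Taking $u=0$ gives
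$\int g_1Lm\ge0$ for all $g_1$, so $m\ge m(0)>0$ by Step 2. This contradicts
$\int p=\infty$, because $\int pm=\int p^{-1}(\varphi_V*p)\,d\mu<\infty$.

Since $|g_0r|\le Cp\br{x}^{-1}$, the function $-p^{-1}\varphi_V*\dv(g_0r)$
belongs to $C_0(\R^n)$. Approximating it within $c_0/2$ by an element of the
cone gives $g_1\ge0$ with
\[
  \varphi_V*\dv(g_1v)+\varphi_V*\dv(g_0r)\ge-\tfrac12c_0p .
\]
Adding \eqref{eq:linear} shows that $g=g_0+g_1$ satisfies \eqref{eq:goal}. It
is nonnegative when $k=1$.
\end{proof}

\begin{remark}[What the negative part does]
The positive part of \eqref{eq:explicit} applies Stein shrinkage only when the
dominant coordinates $y$ are observed near zero. This gains in $z$ and barely
moves $y$, but it can still cause a small net loss when the true $y$ is large.
The negative part pushes $y$ outward by an amount that decreases for large
$|y|$. This reduces the variance there and covers the loss. Its own cost falls
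on moderate values of $y$, where the gain in $z$ pays for it.
\end{remark}

Both impossibility proofs average the risk over a prior. Call $m$ a
\emph{marginal} if $m=\varphi_V*\pi$ for a nonzero finite positive measure
$\pi$. Any mixture, with finite total mass, of normal densities with
covariances $\succeq V$ is a marginal.

\begin{lemma}[Blyth-type bound]
\label{lem:blyth}
If $\omega$ is safe and $m$ is a marginal, then
\begin{equation}
\label{eq:test}
  \int(\beta g^2m+2g\,Lm)\,dx\le0 .
\end{equation}
Consequently, with $C$ independent of $m$,
\begin{equation}
\label{eq:blyth}
  \int g^2|x|^2m\,dx\le C\int\frac{(Lm)^2}{|x|^2m}\,dx .
\end{equation}
If $\omega\ge0$, then $Lm$ may be replaced in \eqref{eq:blyth} by its negative
part $(Lm)_-$.
\end{lemma}

\begin{proof}
Safety and the triangle inequality give $\E(\beta g^2)\le4\Tr W$ for all
$\theta$. We may therefore integrate \eqref{eq:risk} against $\pi$ and apply
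Fubini's theorem, which gives \eqref{eq:test}. The other claims follow from the
Cauchy--Schwarz inequality and $\beta\asymp|x|^2$.
\end{proof}

We also need a one-dimensional cutoff. For $0<\delta\le1$ put
$R_\delta=\delta^{-1/\delta}$ and
\[
  \psi_\delta(u)=\delta\log\br{u}+3\log\br{u/R_\delta},\qquad
  \epsilon_\delta(u)=\delta+\min\{1,\br{u}/R_\delta\}.
\]
Then $\psi_\delta\to0$ pointwise as $\delta\to0$, and
$\int e^{-\psi_\delta}\br{u}\,du<\infty$. Uniformly in $\delta$,
\begin{equation}
\label{eq:cutoff}
  |\psi_\delta^{(j)}(u)|\le C_j\epsilon_\delta(u)\br{u}^{-j}\quad(j\ge1),
  \qquad
  \int e^{-\psi_\delta}\epsilon_\delta^2\,\frac{du}{\br{u}}\le C\delta .
\end{equation}
For the integral, the two terms of $\epsilon_\delta$ contribute at most
$C\delta^2\int\br{u}^{-1-\delta}du\le C\delta$ and
$CR_\delta^{-\delta}=C\delta$. Finally, $\br{u}\asymp\br{u'}$ implies
$\epsilon_\delta(u)\asymp\epsilon_\delta(u')$ and
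$|\psi_\delta(u)-\psi_\delta(u')|\le C\epsilon_\delta(u)$.

\begin{theorem}[Superincreasing spectra]
\label{thm:converse}
If $a_k\le1$ for every $k$, then every safe weight is zero almost everywhere.
\end{theorem}

\begin{proof}
We construct a function $f$ that is nearly constant along the flow of $v$, and
then correct it to a marginal.

Multiply the coordinates by a small factor $s$, to be fixed in Step 3. Now
$V\preceq s^2I$, and $|\nabla^jr|\le C_js^2|x|^{-1-j}$ for $|x|\ge1/2$. Let
$\tilde r$ be $r$ times a fixed smooth function that vanishes on $|x|\le1/2$
and equals one on $|x|\ge1$. Put $\tilde v=\Lambda x+\tilde r$,
$\tilde L=\tilde v\cdot\nabla$, and $\lambda_0=\lambda_n/2$. For small $s$,
\[
  |\tilde r|\le\lambda_0,\qquad \|\nabla\tilde r\|\le\lambda_0,\qquad
  |\nabla^j\tilde r|\le C_j\br{x}^{-j}.
\]
The constants in Steps 1 and 2 do not depend on $s$. No constant below depends
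on the parameters $\delta_1,\dots,\delta_n$ introduced in Step 2.

\emph{Step 1: the backward flow.} Let $S_t$, $t\ge0$, be the flow of
$-\tilde v$. It fixes the origin and has Lipschitz constant at most
$e^{-\lambda_0t}$. Variation of constants gives
\begin{equation}
\label{eq:flow}
  |(S_tx)_i-e^{-\lambda_it}x_i|\le1 .
\end{equation}
We claim that, for $j\ge1$,
\begin{equation}
\label{eq:flowder}
  |\nabla^jS_t(x)|\le C_je^{-j\lambda_0t}\qquad\text{whenever }|S_tx|\ge1 .
\end{equation}
We show by induction on $j$ that
$|\nabla^jS_\tau(x)|\le C_je^{-\lambda_0\tau-(j-1)\lambda_0t}$ for
$0\le\tau\le t$. The case $j=1$ is the Lipschitz bound. For $j\ge2$,
$\nabla^jS_\tau$ starts from zero and solves the linearized equation with
forcing terms
\[
  \nabla^i\tilde r(S_\tau x)[\nabla^{j_1}S_\tau,\dots,\nabla^{j_i}S_\tau],
  \qquad i\ge2,\quad j_1+\dots+j_i=j .
\]
Since $|S_\tau x|\ge e^{\lambda_0(t-\tau)}$, each term is at most
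\[
  Ce^{-i\lambda_0(t-\tau)}e^{-i\lambda_0\tau-(j-i)\lambda_0t}
  =Ce^{-j\lambda_0t}.
\]
The linearized equation contracts at rate $\lambda_0$, so
$|\nabla^jS_\tau|\le Ce^{-j\lambda_0t}$. This completes the induction.

\emph{Step 2: nested cutoffs.} Define $\rho_1=1$ and
\[
  \rho_k=\max\Bigl\{1,\max_{i<k}|x_i|^{1/\lambda_i}\Bigr\},\qquad
  u_k=x_k\rho_k^{-\lambda_k}.
\]
The map $x\mapsto u$ is a triangular bijection, and
\begin{equation}
\label{eq:jacobian}
  \rho_k=\prod_{i<k}\max\{1,|u_i|\}^{1/\lambda_i},\qquad
  dx=\prod_k\rho_k^{\lambda_k}\,du=\prod_i\max\{1,|u_i|\}^{a_i}\,du .
\end{equation}
The hypothesis $a_i\le1$ enters only through this Jacobian.

Choose $\delta_1,\dots,\delta_n\in(0,1]$, and write $\psi_k,\epsilon_k$ for
$\psi_{\delta_k},\epsilon_{\delta_k}$. Let $\kappa_1=1$. For $k\ge2$, let
$\kappa_k$ be a smooth function of $x_1,\dots,x_{k-1}$ that equals one when
$\max_{i<k}|x_i|\le2$ and zero when $\max_{i<k}|x_i|\ge3$. The function
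$\nu_k=-\tilde L\kappa_k$ is bounded, as is each of its derivatives. Since
$S_tx\to0$,
\begin{equation}
\label{eq:unity}
  \kappa_k(x)+\int_0^\infty\nu_k(S_tx)\,dt=1 .
\end{equation}
Extend the $k$th cutoff along the flow by setting
\[
  \Psi_k(x)=\kappa_k(x)\psi_k(x_k)
  +\int_0^\infty\nu_k(S_tx)\,\psi_k\bigl((S_tx)_k\bigr)\,dt .
\]
The identity $\tilde L(h\circ S_t)=-\partial_t(h\circ S_t)$ gives
\begin{equation}
\label{eq:transport}
  \tilde L\Psi_k=\kappa_k\,\tilde v_k\,\psi_k'(x_k).
\end{equation}

Suppose that $S_tx$ lies in the support of $\nu_k$. By \eqref{eq:flow},
$\max_{i<k}e^{-\lambda_it}|x_i|\in[1,4]$. Thus $|t-\log\rho_k|\le C$ and
$\br{(S_tx)_k}\asymp\br{u_k}$, and also $|S_tx|\ge1$. On the support of
$\kappa_k$ we have $\rho_k\le C$ and $\br{x_k}\asymp\br{u_k}$. At a given point
$x$, use \eqref{eq:unity} to subtract the constant $\psi_k(u_k(x))$ from
$\psi_k$ in the definition of $\Psi_k$. Then \eqref{eq:cutoff},
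\eqref{eq:flowder}, and the chain rule give
\begin{equation}
\label{eq:Psi}
  |\Psi_k-\psi_k(u_k)|\le C,\qquad
  |\nabla^j\Psi_k|\le C_j\epsilon_k(u_k)\rho_k^{-j\lambda_0}\quad(j\ge1).
\end{equation}

Put
\[
  f=\exp\Bigl(-\sum_k\Psi_k\Bigr)\asymp\prod_ke^{-\psi_k(u_k)},\qquad
  H_j=\sum_k\epsilon_k(u_k)\rho_k^{-j\lambda_0}\le2n .
\]
By \eqref{eq:jacobian}, $f$ is integrable. Moreover,
\begin{equation}
\label{eq:fder}
  |\nabla^jf|\le C_jfH_j\quad(j\ge1),\qquad
  |\nabla^j\tilde Lf|\le C_{i,j}fH_i\quad(i,j\ge0).
\end{equation}
For the first bound, estimate each product of derivatives of the $\Psi_k$ by
the smallest index $k$ that occurs, using $\rho_1\le\dots\le\rho_n$. The second
follows from \eqref{eq:transport}, because $|\tilde v_k|\le C\br{x_k}$ and
$\rho_k\le C$ on the support of $\kappa_k$.

Fix an integer $M>n/2$ with $4M\lambda_0\ge3\lambda_1$. Write $H=H_{2M}$, and
let $\Delta$ be the Laplacian. The commutator $[\tilde L,\Delta^M]f$ is bounded
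by $C\sum_{j=1}^{2M}|\nabla^j\tilde v|\,|\nabla^{2M+1-j}f|$. Here
$|\nabla^j\tilde v|\le C\br{x}^{1-j}\le C\rho_k^{-(j-1)\lambda_0}$ for every
$k$. Hence \eqref{eq:fder} yields
\begin{equation}
\label{eq:high}
  |\tilde Lf|+|\tilde L\Delta^Mf|+|\nabla\Delta^Mf|\le CfH .
\end{equation}

\emph{Step 3: passing to a marginal.} Write $\varphi=\varphi_{s^2I}$ and define
\[
  \pi=\sum_{j=0}^{M-1}\frac{(-s^2/2)^j}{j!}\,\Delta^jf,\qquad m=\varphi*\pi .
\]
By \eqref{eq:fder}, we can fix $s$, independently of the $\delta_k$, so small
that $f/2\le\pi\le2f$. Then $m$ is a marginal. Since $|\nabla\log f|\le C$,
\begin{equation}
\label{eq:lower}
  m\ge\tfrac12\varphi*f\ge cf .
\end{equation}
Differentiate $\varphi_{ts^2I}*\sum_{j<M}(-ts^2/2)^j\Delta^jf/j!$ with respect
to $t$. The sum telescopes, and integration over $(0,1)$ gives
\[
  m=f+B*\Delta^Mf,\qquad
  B=-\frac{(-s^2/2)^M}{(M-1)!}\int_0^1t^{M-1}\varphi_{ts^2I}\,dt .
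\]
We have $|B|\le C\varphi$, because $\varphi_{ts^2I}\le t^{-n/2}\varphi$ and
$M>n/2$.

For $|x|\ge1$ we have $L=\tilde L$. Inside the convolution, replace
$\tilde v(x)$ by $\tilde v(\theta)$, with an error of at most $C|x-\theta|$.
Then \eqref{eq:high} gives
\[
  \frac{|Lm|}{|x|}\le
  \frac{C}{\br{x}}\bigl\{fH+(\br{\cdot}\varphi)*(fH)\bigr\}.
\]
The same bound holds for $|x|<1$, where $|Lm|\le C|x||\nabla m|$ and $H_1=H$.
By the Cauchy--Schwarz inequality and \eqref{eq:lower}, the square of the
expression in braces is at most
$Cm\{fH^2+(\br{\cdot}^2\varphi)*(fH^2)\}$. Therefore
\begin{equation}
\label{eq:energy}
  \int\frac{(Lm)^2}{|x|^2m}\,dx\le C\int\frac{fH^2}{\br{x}^2}\,dx
  \le C\sum_k\int
  \frac{f\,\epsilon_k(u_k)^2\rho_k^{-4M\lambda_0}}{\br{u_k}^2}\,dx .
\end{equation}

\emph{Step 4: choice of the cutoffs.} In the variables $u$, the $k$th integral
is bounded by a product of one-dimensional integrals. By \eqref{eq:jacobian}
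and $a_i\le1$, each factor with $i<k$ is at most $C\int\br{u}^{1-3}du$. The
factor with $i=k$ is at most $C\delta_k$, by \eqref{eq:cutoff}. Thus
\eqref{eq:energy} is at most
\[
  C\sum_k\delta_k\prod_{i>k}\int e^{-\psi_i(u)}\br{u}\,du .
\]
The product is finite and depends only on $\delta_{k+1},\dots,\delta_n$.
Choosing $\delta_n,\delta_{n-1},\dots,\delta_1$ in this order, we obtain a
sequence along which every $\delta_k$ and the whole sum tend to zero. Along it,
$\liminf m\ge c$ pointwise by \eqref{eq:Psi} and \eqref{eq:lower}.
Lemma~\ref{lem:blyth} and Fatou's lemma give $\int g^2|x|^2dx=0$.
\end{proof}

\begin{theorem}[Nonnegative weights]
\label{thm:nonnegative}
Suppose that $a_1\le1$. There is $b<\infty$ such that every safe weight
$\omega\ge0$ vanishes almost everywhere on $\{|x_1|>b\}$. If (F) holds or
$KW=WK$, every such weight vanishes almost everywhere on $\R^n$.
\end{theorem}

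\begin{proof}
Theorem~\ref{thm:converse} covers $n\le2$, so let $n\ge3$. We show that $g=0$
almost everywhere on $\{x_1>b\}$ whenever $b>0$ and
$\inf_{x_1\ge b}v_1(x)>0$. The opposite half-space is handled by reflection. By
Lemma~\ref{lem:canonical}, every large $b$ qualifies, and every $b>0$ qualifies
under the additional hypothesis.

Write $x=(x_1,x')$ and $\xi=\lambda_n/(2\lambda_1)$. On $\R^{n-1}$ let
$\chi(z)=\int_0^1t^ne^{-t|z|^2/2}dt$. Then $\chi\asymp\br{z}^{-2n-2}$ and
$|\nabla\log\chi|\le C/\br{z}$. For large $R$ define
\[
  F(u,x')=e^{-u^{-\xi}-\psi_\delta(u)}\,
  \chi\bigl((x_iu^{-\lambda_i/\lambda_1})_{i\ge2}\bigr),\qquad
  m(x)=\int_R^\infty\varphi_1(x_1-u)F(u,x')\,du ,
\]
where $\varphi_1$ is the standard normal density on $\R$. We have
$\int F\,dx'\le Cu^{a_1}e^{-\psi_\delta(u)}$. Thus $m$ is an integrable mixture
of normal densities with covariances $\succeq I$, and hence a marginal.
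Uniformly in $\delta$,
\begin{gather*}
  |\partial_u\log F|\le C/u,\qquad |\nabla_{x'}\log F|\le Cu^{-2\xi},\\
  \Bigl(\lambda_1u\,\partial_u+\sum_{i\ge2}\lambda_ix_i\partial_i\Bigr)\log F
  \ge\lambda_1\xi u^{-\xi}-C\epsilon_\delta(u).
\end{gather*}
Put $J=\varphi_1(x_1-R)F(R,x')$. Integration by parts in $u$ and the
boundedness of $r$ give, for large $R$,
\begin{equation}
\label{eq:parts}
  Lm\ge v_1J+\int_R^\infty\varphi_1(x_1-u)F
  \Bigl\{cu^{-\xi}-\frac{C|x_1-u|}{u}-C\epsilon_\delta(u)\Bigr\}du .
\end{equation}

Let $u_*=\max\{R,x_1\}$ and $d=(R-x_1)_+$. For $u\ge R$,
\[
  \varphi_1(x_1-u)=\varphi_1(d)\,e^{-d|u-u_*|-|u-u_*|^2/2},
\]
and the ratios $F(u,x')/F(u_*,x')$ and $u/u_*$ lie between
$e^{\pm C|u-u_*|/R}$. It follows that
\begin{equation}
\label{eq:mills}
  m\asymp\frac{\varphi_1(d)F(u_*,x')}{1+d},
\end{equation}
and that the first two terms in the braces of \eqref{eq:parts} contribute at
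least $m\{cu_*^{-\xi}-C(1+d)/u_*\}$. For large $R$ this is at least
$-Cmd/R\ge-CJ/R$. On $\{x_1\ge b\}$ the term $v_1J$ absorbs it. The
Cauchy--Schwarz inequality and \eqref{eq:cutoff} now give
\[
  \int_{x_1\ge b}\frac{(Lm)_-^2}{|x|^2m}\,dx
  \le C\int_R^\infty e^{-\psi_\delta}\epsilon_\delta^2\,u^{a_1-2}du
  \le C\delta .
\]
On the other half-space we use $|Lm|\le C|x||\nabla m|$ and the
Cauchy--Schwarz inequality:
\[
  \int_{x_1<b}\frac{(Lm)^2}{|x|^2m}\,dx
  \le C\int_R^\infty u\int_{-\infty}^b\br{x_1-u}^2\varphi_1(x_1-u)\,dx_1\,du
  \le CR^3e^{-(R-b)^2/2}.
\]

Let $Z$ be a compact subset of $\{x_1\ge b'\}$, where $b'>b$. For large $R$,
\eqref{eq:mills} gives $\liminf_{\delta\to0}m\ge cR^{-1}e^{-(R-b')^2/2}$ on
$Z$. Apply Lemma~\ref{lem:blyth} and let $\delta\to0$ to obtain
\[
  \int_Zg^2|x|^2dx\le CR^4e^{-(b'-b)R}.
\]
Letting $R\to\infty$ completes the proof.
\end{proof}

\begin{corollary}[Domination regimes]
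\label{cor:regimes}
A dominating real weight exists if and only if $\max_ka_k>1$. If (F) holds or
$KW=WK$, there are three regimes.
\begin{enumerate}
  \item[(a)] If $a_1>1$, some weight with values in $[0,1]$ is dominating.
  \item[(b)] If $a_1\le1<\max_ka_k$, dominating weights exist. Each takes both
  signs with positive probability, and its projection onto $[0,1]$ is not safe.
  \item[(c)] If $\max_ka_k\le1$, only the zero weight is safe.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim, (a), and (c) follow from Theorems~\ref{thm:exist}
and~\ref{thm:converse}. In (b), Theorem~\ref{thm:nonnegative} excludes
$\omega\ge0$. To exclude $\omega\le0$, take $m=e^{-\varepsilon U}$, which is a
marginal for small $\varepsilon$. Then $Lm\le0$, so $gLm\ge0$, and
\eqref{eq:test} forces $g=0$. The projection of a dominating weight is
therefore nonnegative and nonzero. By Theorem~\ref{thm:nonnegative} it is not
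safe.
\end{proof}

\begin{corollary}[Tolerable conditioning]
\label{cor:conditioning}
Let $n\ge3$. A dominating weight in $[0,1]$ exists if
$\lambda_1/\lambda_n<n-1$, and a dominating real weight exists if
$\lambda_1/\lambda_n<2^{n-2}$. Neither constant can be increased.
\end{corollary}

\begin{proof}
The first condition implies $a_1>1$. In a superincreasing spectrum, the tail
sum $\lambda_k+\dots+\lambda_n$ at least doubles when $k$ decreases by one.
Hence $\lambda_1\ge\lambda_2+\dots+\lambda_n\ge2^{n-2}\lambda_n$. For
sharpness, take commuting $K$ and $W$ for which $A$ has spectrum
$(n-1,1,\dots,1)$ or $(2^{n-2},\dots,2,1,1)$.
\end{proof}

\begin{remark}[Why a pointwise criterion misses regime (b)]
XMSE calculations for smooth rules evaluate squared bias plus a divergence at
the true parameter \cite{ju2026xmse,ju2025biased}. This corresponds to dropping
$r$ and the convolution in \eqref{eq:risk}. The resulting inequality
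$\beta g^2\le2\dv(g\Lambda x)$ has no nonzero $C^1$ solution on
$\R^n\setminus\{0\}$ when $n\ge2$ and $a_1\le1$, whatever the sign of $g$. To
see this, let $x_1x_n\ne0$ and put $h(t)=e^{Tt}g(e^{t\Lambda}x)$. Since
$2\lambda_n\le T\le2\lambda_1$,
\[
  h'(t)\ge c\,e^{-Tt}|e^{t\Lambda}x|^2h(t)^2\ge c_x\,h(t)^2,\qquad t\in\R,
\]
with $c_x>0$. A nonzero $h$ would blow up in finite forward or backward time.
Domination in regime (b) therefore depends on the Gaussian averaging in
\eqref{eq:risk}.
\end{remark}

\section{Special Cases}

\subsection{Heteroscedastic normal means}

In case (F) with $P=0$, the base estimator is zero,
$\thetamix=(1-\omega)X$, and $A=W$. Corollary~\ref{cor:regimes} then extends
the result of \cite{bock1975,brown1975} to arbitrary scalar factors.

\begin{corollary}[Scalar multiples of a normal vector]
Let $X\sim\mathcal N(\theta,W)$, where $W\succ0$ has eigenvalues
$w_1\ge\dots\ge w_n$. An estimator $h(X)X$, with $h$ real and measurable, that
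dominates $X$ under squared error exists if and only if
$w_k<w_{k+1}+\dots+w_n$ for some $k$. One with $h\le1$ exists if and only if
this holds for $k=1$.
\end{corollary}

The two conditions agree for $n\le3$. For $W=\operatorname{diag}(d,1,1,1)$ with
$d\ge3$, a scalar multiple of $X$ can dominate $X$, but only if the multiplier
sometimes exceeds one.

\subsection{Decaying kernels}

In case (T), $A$ is similar to $WK^{-1}W$, so
$\lambda_1/\lambda_n\le\operatorname{cond}(\Phi^\top\Phi)^2\operatorname{cond}(K)$.
The diagonal kernel $K=\operatorname{diag}(1,\gamma,\dots,\gamma^{n-1})$ has
condition number $\gamma^{1-n}$. If $1/2<\gamma<1$ and
$\operatorname{cond}(\Phi^\top\Phi)$ grows subexponentially in $n$,
Corollary~\ref{cor:conditioning} gives a dominating real weight for all large
$n$.

\subsection{Ridge kernel with a high-pass input}

Consider a finite impulse response model of order $n$ with a tuned scale and
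$K=I$. Let the input be the doublet $1,-1,0,0,\dots$, and let $N\ge n+1$. Then
$\Phi^\top\Phi$ is tridiagonal with entries $-1,2,-1$, and up to a common
factor
\[
  \lambda_k=\sin^{-4}(k\vartheta),\qquad \vartheta=\frac{\pi}{2n+2}.
\]
Since $\sin\vartheta\le\vartheta$ and $\sin(k\vartheta)\ge2k\vartheta/\pi$, we
have $a_1\le(\pi/2)^4\sum_{k\ge2}k^{-4}<0.51$. At every order, therefore, each
nonzero nonnegative weight loses to ML somewhere. This includes weights that
exceed one.

For real weights, list the eigenvalues in increasing order as
$\sec^4(j\vartheta)$, $j=1,\dots,n$. At $n=6$ they are approximately
\[
  1.107,\quad1.518,\quad2.676,\quad6.617,\quad28.22,\quad407.9,
\]
and the spectrum is superincreasing. For $i<j$, the ratio
$\cos(j\vartheta)/\cos(i\vartheta)$ decreases in $\vartheta$, so the same holds
for $n<6$. At $n=7$ the three smallest eigenvalues are approximately $1.081$,
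$1.373$, and $2.092$, so $a_{n-2}>1$. For $n\ge8$ they all lie in $[1,16/9]$,
and again $a_{n-2}>1$. A dominating weight thus exists exactly when $n\ge7$.

\section{Limitations and Future Work}

The criterion decides whether domination is possible, but it does not measure
the best achievable gain. The gain from \eqref{eq:explicit} may be small. We do
not claim that the resulting estimator improves on the base EB estimator or on
the plug-in rule of \cite{chen2026} at typical systems. The construction is
explicit up to constants for a frozen hyperparameter. For a tuned scale, it
includes a compactly supported term obtained by separation.

The classification of real weights is complete under
Assumption~\ref{ass:base}. For nonnegative weights one case remains open: a
tuned scale with $KW\ne WK$ and $a_1\le1<\max_ka_k$. There
Theorem~\ref{thm:nonnegative} only confines a safe weight to a slab. We also
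assume known noise variance and a single tuned scale that depends on the data
through $\thetaml$. Generalized cross-validation and tuned decay rates are not
covered.

\section{Conclusion}

A data-driven mixture of ML and a kernel-based EB estimator can dominate ML
exactly when the spectrum of $(\Phi^\top\Phi)^{-2}K^{-1}$ is not
superincreasing. In the commuting case, the classical trace condition is the
exact criterion for nonnegative weights, and from dimension four on it is
strictly stronger. Between the two criteria, restricting the weight to $[0,1]$
removes every rule that improves on ML uniformly.

\end{document}
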